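# Stochastic Calculus from a Few Noisy Points per Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic variation, Lévy area and higher iterated integrals of a rough curve are normally computed from finely sampled paths. We show that their expectations can be estimated from a bounded number of noisy observations per path. The process may be any Itô process with enough moments: no smoothness, Markov property or knowledge of the error law is required. With $n$ curves and $r$ points per curve, in dimension at least two, level $k\ge2$ of the expected signature is identifiable if and only if $r\ge k$. Its minimax mean squared error is then of exact order
$$\frac1n+\frac1{(nr^2)^{1/4}}\Big(1+\frac{\log n}{\sqrt r}\Big)^{\lfloor k/2\rfloor-1}.$$
The power of $n$ is thus the same at every level. It is attained by an explicit "tapered simplex estimator". The entire expected signature can be estimated at a polynomial rate if and only if $r$ is at least of order $\log n/\log\log n$.

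## 1 Introduction

Functional data analysis (FDA) seeks to learn the law of a random curve from independent copies of it. In longitudinal studies each copy is seen at a few random times, with error. The standard remedy is to pool products of observations across curves and smooth them [15, 22]. This presupposes a smooth covariance, which diffusions do not have.

Mohammadi and Panaretos [17] observed that the covariance of a diffusion is often smooth on the triangle below the diagonal. Their reflected triangle estimator smooths only there, and they suggested that it could connect FDA with inference for diffusions. Later work has treated common grids [2], linear stochastic differential equations [18] and Gauss–Markov processes [1, 19]. Each of these results either assumes smoothness on the triangle or prescribes the form of the dynamics.

Stochastic calculus needs neither assumption. Its basic objects, brackets and stochastic integrals, are limits over ever finer partitions. One might therefore expect sparse data to say nothing about them unless smoothness is assumed.

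We show that the Itô structure alone suffices. The expectation of every functional of degree $k$ built from products, brackets and stochastic integrals can be estimated from $k$ noisy points per curve. For bounded $r$ the error is $n^{-1/8}$ up to a logarithm, whatever the degree. For the expected signature, lower bounds match in both $n$ and $r$, including the logarithm.

To our knowledge, these are the first such results for sparse noisy data. The closest work is of two kinds. Integrated volatility can be estimated from one noisy path at the optimal rate $r^{-1/4}$ as $r\to\infty$ [8, 11]. Expected signatures have been estimated from discretised paths under mesh refinement [16], and Huber [10] gives minimax rates for a single long, weakly dependent trajectory. Here the mesh need not shrink and the noise does not vanish.

## 2 Problem and Background

Let $X=(X^{(1)},\dots,X^{(d)})$ be an Itô process,
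$$X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad 0\le t\le1. \tag{2.1}$$
The coefficients are progressively measurable and may depend on the whole past. For i.i.d. copies $X_i$ we observe the times $T_{ij}$ and the values
$$Y_{ij}=X_i(T_{ij})+U_{ij},\qquad i\le n,\quad j\le r. \tag{2.2}$$
Each curve may carry an observed real response $R_i$, with $(X_i,R_i)$ i.i.d. If there is none, put $R_i=1$.

*Polynomial processes* are defined recursively. The coordinates of $X$ and their initial values have degree one. If $V,V'$ have degrees at most $j,j'$, then
$$VV',\qquad \int V\,dV',\qquad \int V\circ dV',\qquad [V,V']$$
have degree at most $j+j'$. Linear combinations do not raise the degree. Our target is $\theta=\mathbb E(RV_1)$ for a given polynomial process $V$.

The main example is the signature. For a word $w=a_1\cdots a_k$ with letters in $\{1,\dots,d\}$, let
$$S^w_t=\int_{0<t_1<\dots<t_k<t}\circ\,dX^{(a_1)}_{t_1}\cdots\circ dX^{(a_k)}_{t_k},\qquad \Phi_k=(\mathbb ES_1^w)_{|w|=k}.$$
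The expected signature is $\Phi=(\Phi_k)_{k\ge1}$, with norm $|\Phi|^2=\sum_k|\Phi_k|^2$. If $|\Phi_k|$ decays faster than geometrically and time is one of the coordinates, then $\Phi$ determines the law of $X-X_0$ [5]. Distances between expected signatures underlie kernel tests for laws of paths [6].

Neither of the two usual strategies of FDA applies.

* Reconstructing each path first leaves a bias that does not decrease with $n$ when $r$ is bounded.
* Local polynomial smoothing of the $k$th moment function, followed by differentiation, requires derivatives that (2.1) does not provide.

## 3 Methodology and Theory

### 3.1 Motivation

Restriction to the triangle has a second meaning: it is the time ordering in Itô's integral. If $F$ is smooth and compactly supported in $\{0<t_1<\dots<t_k<1\}$, then for scalar $X$
$$\int F\,dX_{t_1}\cdots dX_{t_k}=(-1)^k\int\partial_1\cdots\partial_kF(t)\,X_{t_1}\cdots X_{t_k}\,dt. \tag{3.1}$$
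The left side is an iterated Itô integral. The right side has an unbiased estimator based on $k$ noisy observations. Replacing the indicator of the simplex by $F$ creates a bias controlled by their $L^2$ distance, through martingale inequalities alone.

It remains to choose $F$. A scaling calculation for even $k$ and bounded $r$ suggests that a common bandwidth $h$ at all faces gives squared bias $h$ and variance $h^{-3k/2}/n$. The resulting rate deteriorates with $k$. The excess variance comes from configurations with several small gaps, which occupy little volume. We therefore taper according to a *product* of inverse gaps. This is a version of the hyperbolic cross [20]. Tensor structure was used for covariances of smooth paths in [4].

### 3.2 The Tapered Simplex Estimator

Fix $k\ge2$ and $r\ge k$. Write $x^\gamma$ for the monomial with multi-index $\gamma$. Call a process *basic* if it has the form
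$$X_0^{\gamma_0}\int_{0<t_1<\dots<t_l<t}dX^{\gamma_1}_{t_1}\cdots dX^{\gamma_l}_{t_l},\qquad l\ge0,\quad\gamma_1,\dots,\gamma_l\neq0, \tag{3.2}$$
with Itô integrals. Its length is $l$ and its degree is $\sum_s|\gamma_s|$. By Lemma 1 below, a polynomial process $V$ of degree at most $k$ is a linear combination of basic processes of degrees $1,\dots,k$, with coefficients that do not depend on the model. Let $c_V$ be the sum of their absolute values. We estimate each term separately.

**The taper.** Let $\triangle_l=\{0\le t_1<\dots<t_l<1\}$, with gaps $g_0=t_1$, $g_s=t_{s+1}-t_s$ and $g_l=1-t_l$. Fix a smooth $\chi$ with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty]$, with $\|\chi^{(j)}\|_\infty\le C^j(j!)^2$. On $\triangle_l$ set
$$\Lambda_l=\prod_{s=1}^l\Big(1+\frac1{rg_{s-1}^2}+\frac1{rg_s^2}\Big),\qquad F_l=\chi(\Lambda_l/n), \tag{3.3}$$
and put $F_l=0$ on the rest of $[0,1]^l$. Define $\Lambda_l^\circ$ and $F_l^\circ$ likewise, omitting the term with $g_0$.

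**The noise correction.** As formal power series, let $\phi(z)=\mathbb Ee^{z\cdot U}$ and $1/\phi(z)=\sum\alpha_\gamma z^\gamma/\gamma!$. With $\mu_\gamma(x)=\mathbb E(x+U)^\gamma$, we have
$$x^\gamma=\sum_{\eta\le\gamma}\binom\gamma\eta\alpha_{\gamma-\eta}\,\mu_\eta(x). \tag{3.4}$$
Put $u_\gamma=\mathbb EY_{11}^\gamma$ and $v_{\gamma,a}=\mathbb E\int_0^1\mu_\gamma(X_t)X_t^{(a)}dt$, and form
$$u(z)=\sum_\gamma u_\gamma\frac{z^\gamma}{\gamma!},\qquad v(z)=\sum_{\gamma,a} v_{\gamma,a}\frac{z^\gamma z_a}{\gamma!}.$$
For uniform times and $\psi(z)=\mathbb E\int_0^1e^{z\cdot X_t}dt$, we have $u=\phi\psi$ and $v=\phi\,z\cdot\nabla\psi$. This gives a form of Kotlarski's identity [13]:
$$\frac1{\phi(z)}=\frac1{u(z)}\exp\int_0^1\frac{v(sz)}{u(sz)}\frac{ds}s. \tag{3.5}$$

Estimate $u_\gamma$, $|\gamma|\le k$, by the sample mean. Estimate $v_{\gamma,a}$, $|\gamma|<k$, by averaging
$$h^{-1}\mathbf 1\{0<T_{ij'}-T_{ij}<h\}\,Y_{ij}^\gamma Y_{ij'}^{(a)},\qquad h=(nr^2)^{-1/2},$$
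over $i$ and $j\ne j'$. Truncate these estimates in absolute value at $B^{|\gamma|}$ and $B^{|\gamma|+1}$ respectively, where $B=4kK$ and $K$ is the constant in C(1) below. Substitution in (3.5) defines $\widehat\alpha_\gamma$ for $|\gamma|\le k$. Set
$$\widehat H_\gamma(y)=\sum_{\eta\le\gamma}\binom\gamma\eta\widehat\alpha_{\gamma-\eta}\,y^\eta.$$

**The estimator.** Summing over distinct indices $j_1,\dots,j_l$, let
$$\widehat\theta(F;\gamma_1,\dots,\gamma_l)=\frac{(-1)^l(r-l)!}{n\,r!}\sum_{i=1}^nR_i\sum_{j_1,\dots,j_l}\partial_1\cdots\partial_lF(T_{ij_1},\dots,T_{ij_l})\prod_{s=1}^l\widehat H_{\gamma_s}(Y_{ij_s}). \tag{3.6}$$
For a term (3.2) with $\gamma_0=0$, use $\widehat\theta(F_l;\gamma_1,\dots,\gamma_l)$. Otherwise use $\widehat\theta(F^\circ_{l+1}-F_{l+1};\gamma_0,\dots,\gamma_l)$. The corresponding linear combination is $\widehat\theta$.

### 3.3 Asymptotic Theory

Let $\|\cdot\|_p$ be the $L^p$ norm of a random variable, using the Euclidean norm for vectors and matrices. Put
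$$K_p=\max\Big\{1,\ \|R\|_p,\ \|U\|_p,\ \|X_0\|_p,\ \Big\|\Big(\int_0^1|b_t|^2dt\Big)^{1/2}\Big\|_p,\ \sup_t\|\sigma_t\|_p\Big\}.$$
We use the following conditions.

* **C(0)** The $T_{ij}$ are i.i.d. uniform on $[0,1]$. The $U_{ij}$ are i.i.d. and centred, with unknown law. Times, errors and pairs $(X_i,R_i)$ are mutually independent.
* **C(1)** $K_{4k^2}\le K$.
* **C(2)** $|\sigma_t|\le K$, and $K_p\le K\sqrt p$ for all $p\ge2$.

Given enough moments of $X_0$, $U$ and $R$, condition C(1) covers all diffusions with coefficients of linear growth. Condition C(2) is needed only to treat all levels at once. Define
$$\rho_k(n,r)=\frac1n+\frac1{(nr^2)^{1/4}}\Big(1+\frac{\log n}{\sqrt r}\Big)^{\lfloor k/2\rfloor-1}.$$

**Theorem 1.** *Assume C(0) and C(1), and let $V$ have degree at most $k$. For all $n\ge1$ and $r\ge k\ge2$,*
$$\mathbb E(\widehat\theta-\theta)^2\le c_V^2\,(kK)^{Ck}\rho_k(n,r),$$
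*where $C$ depends only on $d$ and $\chi$.*

In the next two theorems $R=1$, and infima range over all estimators.

**Theorem 2.** *Fix $k\ge2$ and a sufficiently large $K$. Take suprema over all models satisfying C(0) and C(1).*

*(a) If $d\ge2$, then uniformly in $n$ and $r$,*
$$\inf_{\widehat\Phi_k}\sup\mathbb E|\widehat\Phi_k-\Phi_k|^2\asymp\begin{cases}\rho_k(n,r),&r\ge k,\\ 1,&r<k.\end{cases}$$
*For $r<k$, two models with different $\Phi_k$ give the data the same law. These statements also hold with Itô integrals in place of Stratonovich integrals.*

*(b) If $k=2$, $d\ge1$ and $r\ge2$, the minimax mean squared error for $\mathbb E[X^{(1)},X^{(1)}]_1$ is of order $\rho_2(n,r)$.*

**Corollary 1 (Sampling Regimes).** *For $d\ge2$ and fixed $r\ge k\ge2$, the minimax root mean squared error for $\Phi_k$ is of order $n^{-1/8}(\log n)^{(\lfloor k/2\rfloor-1)/2}$. All levels $k\ge2$ have the same rate once $r$ is at least of order $(\log n)^2$. The rate $n^{-1/2}$ is attainable if and only if $r$ is at least of order $n^{3/2}$.*

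By comparison, the dense regime for the covariance in [17] begins at about $n^{1/4}$ points per curve.

**Theorem 3.** *Let $d\ge2$ and let $K$ be sufficiently large. There are $c,C>0$ such that, over models satisfying C(0) and C(2), for all $n\ge1$ and $r\ge2$,*
$$c\{\rho_2(n,r)+r^{-Cr}\}\le\inf_{\widehat\Phi}\sup\mathbb E|\widehat\Phi-\Phi|^2\le C\{n^{-c}+r^{-r/2}\}.$$
*Hence a rate polynomial in $n$ is attainable if and only if $r$ is at least of order $\log n/\log\log n$.*

## 4 Examples

**Example 1: Integrated volatility.** By Theorem 2(b), mean integrated volatility has minimax error $n^{-1/2}+n^{-1/8}r^{-1/4}$. The factor $r^{-1/4}$ is the single-path rate of [8]. Replication improves it only by $n^{-1/8}$, because a drift that depends on the recent past can mask a change in volatility. The variance of integrated volatility across subjects is a function of two expectations of degree at most four, so four points per curve suffice to estimate it.

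**Example 2: Regression on signatures.** Let $\mathbf V$ consist of a constant and signature coordinates of level at most $k$, as in [3, 7]. Suppose that $\Sigma=\mathbb E(\mathbf V\mathbf V^\top)$ is invertible. The best linear predictor of $R$ has coefficient $\Sigma^{-1}\mathbb E(R\mathbf V)$, and every entry involved has degree at most $2k$. Under the conditions of Theorem 1 at degree $2k$, the plug-in coefficient has error $O_P(\rho_{2k}(n,r)^{1/2})$. The regression can thus be fitted consistently with $2k$ points per curve, although no individual signature is recovered.

## 5 Appendix

### 5.1 Proofs

Write $m=\lfloor k/2\rfloor$. In the proof of Theorem 1 and its lemmas, $\lesssim$ denotes inequality up to a factor $(kK)^{Ck}$.

**Lemma 1.** *Every polynomial process has the expansion stated in Section 3.2. For $|w|=k$ one can take $c_{S^w}\le3^kk!$.*

*Proof.* Let $P,Q$ denote nonconstant monomials in $X$. All the identities below preserve total degree. If $H$ is basic, so is $\int H\,dP$.

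If $H$ has length zero, then $HQ=HQ_0+\int H\,dQ$. If $H=\int H'dP$, the product rule gives
$$HQ=\int H\,dQ+\int H'\,d(PQ)-\int H'P\,dQ.$$
By induction on the length $l$ of $H$, the product $HQ$ is a signed sum of at most $2l+2$ basic processes. Since $d[P,Q]=d(PQ)-P\,dQ-Q\,dP$, the integral $\int H\,d[P,Q]$ is a signed sum of at most $4l+5$.

For basic $V=\int H\,dP$ and $V'=\int H'dQ$,
$$VV'=\int VH'\,dQ+\int V'H\,dP+\int HH'\,d[P,Q].$$
Induction on the sum of the lengths shows that the span of the basic processes is closed under products, the case of length zero being trivial. The first and last terms above are $\int V\,dV'$ and $[V,V']$, so the span is closed under the other operations too.

Finally, $S^{waa'}=\int S^{wa}dX^{(a')}+\frac12\int S^wd[X^{(a)},X^{(a')}]$. The largest coefficient sum $c_k$ at level $k$ therefore satisfies $c_k\le c_{k-1}+2kc_{k-2}$, with $c_0=c_1=1$. Hence $c_k\le3^kk!$. ∎

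Now fix $l\le k$ and $Z^s=\mu_{\eta_s}(X)$ for $s\le l$, where $\sum_s|\eta_s|\le k$. For bounded $f$ on $\triangle_l$, define by iterated Itô integration
$$I(f)=\int f\,dZ^1_{t_1}\cdots dZ^l_{t_l}+Z_0^1\int f(0,t_2,\dots,t_l)\,dZ^2_{t_2}\cdots dZ^l_{t_l}.$$
Let $\nu=(dt_1+\delta_0(dt_1))\,dt_2\cdots dt_l$ on $\triangle_l$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$.

**Lemma 2.** *We have $\|I(f)\|_4\lesssim\|f\|_\nu$. If $F$ is smooth on $[0,1]^l$ with compact support in $\triangle_l$, then*
$$I(F)=(-1)^l\int\partial_1\cdots\partial_lF(t)\prod_sZ^s_{t_s}\,dt.$$

*Proof.* For an Itô process $Z$ with coefficients $b^Z,\sigma^Z$, put
$$N(Z)=\|Z_0\|_{4l}+\Big\|\Big(\int|b^Z|^2\Big)^{1/2}\Big\|_{4l}+\sup_t\|\sigma^Z_t\|_{4l}.$$
We use the inequality $\|\int H\,dW\|_p^2\le p\int\|H_t\|_p^2dt$ for $p\ge2$ [23]. With Doob's inequality it gives $\|\sup_t|X_t|\|_{4k^2}\le CkK$.

For $j\le\min(2,|\eta|)$, the derivatives of $\mu_\eta$ of order $j$ are bounded by $k^j(|x|+K)^{|\eta|-j}$. Itô's formula and Hölder's inequality then give $N(Z^s)\le(kK)^{C|\eta_s|}$.

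If $1/p=1/p'+1/(4l)$ and $p\ge2$, then
$$\Big\|\int_0^tH\,dZ\Big\|_p\le\sqrt p\,N(Z)\Big(\int_0^t\|H_x\|_{p'}^2dx\Big)^{1/2}.$$
For the drift this follows from the Cauchy–Schwarz, Hölder and Minkowski inequalities. For the martingale part it follows from the quoted inequality and Hölder's. Applying it successively with $p=4l,4l/2,\dots,4$ proves the first claim. The factor $Z_0^1$ is handled by Hölder's inequality.

If $F=f_1\otimes\dots\otimes f_l$ has ordered disjoint supports, then
$$I(F)=\Big(f_1(0)Z^1_0+\int f_1dZ^1\Big)\prod_{s\ge2}\int f_s\,dZ^s=\prod_s\Big(-\int f_s'Z^s\,dt\Big).$$
By a partition of unity, any $F$ in the statement is a $C^l$ limit of sums of such products. Both sides of the identity pass to the limit. ∎

The next estimate explains why the exponent does not depend on the degree.

**Lemma 3.** *Both $\operatorname{Leb}\{\Lambda_l\ge n\}$ and $\nu\{\Lambda_l^\circ\ge n\}$ are $\lesssim\rho_k(n,r)$.*

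*Proof.* For $n\le3^l$ the claim follows from the term $1/n$, so assume $n>3^l$. Put $\tau=r^{-1/2}$ and $j_s=\min\{j\ge0:g_s\ge\tau2^{-j}\}$. Partition $\triangle_l$ into cells according to $\mathbf j=(j_0,\dots,j_l)$.

If $j_s\ge1$, then $g_s<2\tau2^{-j_s}$. In a nonempty cell, some gap takes a value at least $1/(l+1)$. Using the other gaps as coordinates shows that the cell has volume at most
$$(l+1)\prod_{s:\,j_s\ge1}2\tau2^{-j_s}. \tag{5.1}$$

Define
$$x=\sum_{s=1}^l\max(j_{s-1},j_s),\qquad y=j_0+j_l+\sum_{s=1}^l\min(j_{s-1},j_s).$$
Then $\sum_sj_s=(x+y)/2$ and $\Lambda_l\le3^l4^x$. Thus $\Lambda_l\ge n$ forces $x\ge L:=\lceil\log_4(n/3^l)\rceil\ge1$.

Fix $x$ and $y$. The set $E=\{s:j_s>y\}$ contains neither $0$, nor $l$, nor two consecutive indices. Hence $|E|\le m$. Given $E$, the entries outside it have at most $(y+1)^{l+1}$ choices.

If $E\ne\emptyset$, its entries lie in $\{1,\dots,x\}$ and their sum is then prescribed. They have at most $x^{|E|-1}$ choices, and they contribute a factor $\tau^{|E|}$ to (5.1). If $E=\emptyset$, there is still a factor $\tau$, because $\mathbf j\ne0$. Consequently
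$$\operatorname{Leb}\{\Lambda_l\ge n\}\lesssim\sum_{x\ge L}\sum_{y\ge0}2^{-(x+y)/2}(y+1)^{l+1}\,\tau(1+\tau x)^{m-1}\lesssim2^{-L/2}\tau(1+\tau L)^{m-1}.$$
This is $\lesssim\rho_k(n,r)$, since $2^{-L/2}\lesssim n^{-1/4}$.

As $\Lambda^\circ_l\le\Lambda_l$, only the face $t_1=0$ remains. There the same count applies to the gaps $g_1,\dots,g_l$, with $j_0$ set to zero. ∎

Let $\widehat\vartheta(F)$ be the statistic (3.6) with $Y_{ij_s}^{\eta_s}$ in place of $\widehat H_{\gamma_s}(Y_{ij_s})$.

**Lemma 4.** *Let $(F,f)$ be $(F_l,\mathbf 1\{t_1>0\})$ or $(F_l^\circ,1)$. Then*
$$\mathbb E\{\widehat\vartheta(F)-\mathbb E(RI(f))\}^2\lesssim\rho_k(n,r).$$

*Proof.* Given $(X,R)$, the contribution of one curve is $R$ times a U-statistic in the i.i.d. pairs $(T_j,Y_j)$. Its kernel is
$$\Psi=(-1)^l\partial_1\cdots\partial_lF(T_1,\dots,T_l)\prod_sY_s^{\eta_s}.$$
By Lemma 2 its conditional mean is $I(F)$. The squared bias is therefore $\lesssim\|F-f\|_\nu^2\lesssim\rho_k(n,r)$, by Lemmas 2 and 3.

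For $A\subset\{1,\dots,l\}$, let $\Psi_A$ be the conditional expectation of $\Psi$ given $(X,R)$ and the pairs indexed by $A$. In Hoeffding's decomposition [9], the component indexed by $A$ has conditional second moment at most $\binom r{|A|}^{-1}\mathbb E(\Psi_A^2\mid X,R)$. The second moment of one curve's contribution is thus
$$\lesssim\sum_Ar^{-|A|}\,\mathbb E(R^2\Psi_A^2). \tag{5.2}$$

Write $\partial_A=\prod_{s\in A}\partial_s$. Lemma 2, applied to the variables outside $A$, gives
$$\Psi_A=\pm I\big(\partial_AF(T_A,\cdot)\big)\prod_{s\in A}Y_s^{\eta_s},$$
where $I$ is now formed with $(Z^s)_{s\notin A}$. Condition on $T_A$, use Hölder's inequality, and integrate over $T_A$. This gives $\mathbb E(R^2\Psi_A^2)\lesssim\|\partial_AF\|_\nu^2$.

Let $\Lambda$ be $\Lambda_l$ or $\Lambda_l^\circ$, as appropriate. It is a positive combination of monomials in the inverse gaps, with exponents at most four. Since $\partial_s=\partial_{g_{s-1}}-\partial_{g_s}$,
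$$|\partial_A\Lambda|\le\Lambda\prod_{s\in A}5(g_{s-1}^{-1}+g_s^{-1}),$$
with $g_0^{-1}$ omitted for $\Lambda_l^\circ$. Also, $(g_{s-1}^{-1}+g_s^{-1})^2$ is at most $2r$ times the $s$th factor of $\Lambda$. For $A\ne\emptyset$ the chain rule now yields
$$|\partial_AF|^2\lesssim r^{|A|}\Lambda\,\mathbf 1\{n\le\Lambda\le2n\}.$$
By Lemma 3, (5.2) is $\lesssim1+n\rho_k(n,r)$. Dividing by $n$ bounds the variance. ∎

**Proof of Theorem 1.** We first bound the error in the noise correction. The $u_\gamma$ are estimated with mean squared error $\lesssim1/n$. For $v_{\gamma,a}$, the bound $\|X_t-X_s\|_2\le2K|t-s|^{1/2}$ gives squared bias $\lesssim h$. Hoeffding's decomposition gives variance $\lesssim n^{-1}(1+r^{-2}h^{-1})$.

Truncation cannot increase these errors, since $\sup_t\|X_t\|_k+\|U\|_k\le B$. The largest of the errors, $\Delta$, therefore satisfies
$$\mathbb E\Delta^2\lesssim n^{-1}+(nr^2)^{-1/2}\le\rho_k(n,r).$$

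Cut off the series $u,v$ at degree $k$, which does not affect (3.5) up to that degree. On the polydisc $|z_a|\le1/(4dB)$, both the true and the estimated series satisfy $|u(z)-1|\le1/2$ and $|v(sz)|\le s/2$. There the right side of (3.5) is holomorphic and bounded by $2e$, and it changes by at most $C\Delta$ on substituting the estimates. Cauchy's inequalities give
$$|\alpha_\gamma|+|\widehat\alpha_\gamma|\le C\gamma!\,(4dB)^{|\gamma|},\qquad|\widehat\alpha_\gamma-\alpha_\gamma|\le C\gamma!\,(4dB)^{|\gamma|}\Delta.$$

Expanding each $\widehat H_{\gamma_s}$ writes (3.6) as a combination of the statistics in Lemma 4, with coefficients $\prod_s\binom{\gamma_s}{\eta_s}\widehat\alpha_{\gamma_s-\eta_s}$. These coefficients are $\lesssim1$ and have errors $\lesssim\Delta$.

By (3.4) and multilinearity, the same combination of the quantities $\mathbb E(RI(f))$, with the true $\alpha$, equals $\mathbb E(RI(f))$ formed with $Z^s=X^{\gamma_s}$. This is the required target, because
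$$I(\mathbf 1\{t_1>0\})=\int dZ^1\cdots dZ^l,\qquad I(1)-I(\mathbf 1\{t_1>0\})=Z^1_0\int dZ^2\cdots dZ^l.$$
Each $|\mathbb E(RI(f))|$ is $\lesssim1$. By Lemma 4, every basic term is estimated with mean squared error $\lesssim\rho_k(n,r)$. Minkowski's inequality completes the proof. ∎

The lower bounds use changes of measure on Wiener space.

**Lemma 5.** *Let $\mathcal D>0$ be a density with respect to Wiener measure, with $\mathbb E\mathcal D^2\le9$. Under the corresponding law $\mathbb Q$, the coordinate process satisfies (2.1) with $\sigma=\mathrm{Id}$ and $\mathbb E_{\mathbb Q}\exp(\frac1{16}\int|b|^2)\le3$.*

*Proof.* Martingale representation and Girsanov's theorem give (2.1) and $\mathcal D=\exp(M+A/2)$. Here $M=\int b\,dW$ is a $\mathbb Q$-local martingale and $A=\int|b|^2$. Since $e^{A/16}=\mathcal D^{1/4}(e^{-M/2-A/8})^{1/2}$, Cauchy–Schwarz gives
$$\mathbb E_{\mathbb Q}e^{A/16}\le(\mathbb E\mathcal D^{3/2})^{1/2}\le3.\qquad∎$$

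In dimension one or two, with Gaussian errors of variance at most one, these models satisfy C(2) with an absolute constant. They therefore satisfy C(1) for large $K$.

We also use Le Cam's bound [21, Theorem 2.2]: if the laws of the data under two models have Kullback–Leibler divergence at most one, the minimax mean squared error is at least an absolute constant times the squared difference of the targets.

**Proof of Theorem 2(a).** For $r\ge k$ the upper bound is Theorem 1. For $r<k$ use the zero estimator, since $\Phi_k$ is bounded by Lemmas 1 and 2.

For the lower bound, set all coordinates beyond the first two, and their errors, to zero. In the reference model, $X$ is planar Brownian motion and the errors are standard Gaussian. Expectations below refer to this model. Let $w=1212\cdots$ have length $k$. Adjacent letters differ, so the Itô and Stratonovich versions of $S^w$ coincide under every equivalent law.

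*Step 1: a perturbation in the $k$th Wiener chaos.* Fix integers $1\le s\le m$ and $L\ge0$. Cut $[0,1]$ into consecutive intervals $J_1,\dots,J_{k-s}$ of length $\ell=1/(k-s)$. For $i\le s$ and integers $\omega\ge1$, let
$$A_{i,\omega}(x,y)=\frac{\sqrt2}\ell\sin\frac{2\pi\omega(y-x)}\ell\,\mathbf 1\{x,y\in J_i\}.$$
These are the kernels in Lévy's expansion of the stochastic area [14]. They are orthonormal, and $\int_{x<y}A_{i,\omega}=\ell/(\sqrt2\pi\omega)$.

The primitive $\bar A_{i,\omega}(x,y)=\int_0^x\int_0^yA_{i,\omega}$ vanishes outside $J_i^2$. On $J_i^2$, with $x'=2\pi\omega x/\ell$ and $y'=2\pi\omega y/\ell$, it equals
$$\frac{\sqrt2\,\ell}{(2\pi\omega)^2}\{\sin x'(1-\cos y')-(1-\cos x')\sin y'\}.$$
The primitives are therefore orthogonal, have squared $L^2$ norm at most $\omega^{-4}$, and vanish on the diagonal.

Let $\Omega\subset\mathbb N^s$ be the union of the boxes $\prod_i[2^{L_i},2^{L_i+1})$ over nonnegative integers with $\sum_iL_i=L$. Then $|\Omega|=2^L\binom{L+s-1}{s-1}$, and $2^L\le\prod_i\omega_i<2^{L+s}$ on $\Omega$. Define a function of $k$ variables by
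$$g=|\Omega|^{-1/2}\sum_{\omega\in\Omega}\ \bigotimes_{i\le s}A_{i,\omega_i}\otimes\bigotimes_{i>s}\ell^{-1/2}\mathbf 1_{J_i}.$$
Let $\xi$ be its multiple Wiener integral against $dX^{(w_1)}\cdots dX^{(w_k)}$.

Only the identity permutation of the variables preserves both their intervals and their letters. The isometry for multiple integrals therefore gives $\mathbb E\xi^2=1$ and
$$\{\mathbb E(\xi S_1^w)\}^2=\Big(\int_{\triangle_k}g\Big)^2\ge k^{-Ck}\,2^{-L}(L+1)^{s-1}. \tag{5.3}$$

*Step 2: two models.* For $0<\epsilon\le3^{-k/2}$, put
$$\mathcal D_\pm=\frac{1\pm\epsilon\xi+\epsilon^2\xi^2}{1+\epsilon^2}\ge\frac38.$$
Hypercontractivity gives $\|\xi\|_4\le3^{k/2}$ [12, Chapter 5], so Lemma 5 applies. The two values of the expected signature coordinate differ by at least $\epsilon|\mathbb E(\xi S_1^w)|$.

The data $(T,Y)$ from one curve have densities $\mathbb E(\mathcal D_\pm\mid T,Y)$ with respect to the reference model. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the divergence for $n$ curves is at most
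$$11\,n\epsilon^2\mathcal I,\qquad\text{where }\mathcal I=\mathbb E\{\mathbb E(\xi\mid T,Y)^2\}. \tag{5.4}$$

*Step 3: the information in one curve.* Given the times, let $\mathsf T$ map $f\in L^2([0,1];\mathbb R^2)$ to $(\int_0^{T_j}f)_{j\le r}$. Conditioning a multiple Wiener integral on a Gaussian subspace projects its kernel onto that subspace in each variable [12, Chapter 4].

For the subspace generated by $Y$, the projection of $f$ has squared norm $\langle f,\Gamma f\rangle$, where $\Gamma=\mathsf T^*(\mathsf T\mathsf T^*+\mathrm{Id})^{-1}\mathsf T$. Regarding $g$ as a tensor with letters $w$, we obtain
$$\mathcal I\le k!\,\mathbb E\langle g,\Gamma^{\otimes k}g\rangle.$$
Use $\Gamma\preceq\mathsf T^*\mathsf T$ in the first $2s$ variables and $\Gamma\preceq\mathrm{Id}$ in the others. With $\bar g=|\Omega|^{-1/2}\sum_\omega\bigotimes_i\bar A_{i,\omega_i}$, this gives
$$\mathcal I\le k!\sum_{j_1,\dots,j_{2s}}\mathbb E\,\bar g(T_{j_1},\dots,T_{j_{2s}})^2\le k!\,r^{2s}2^{-4L}. \tag{5.5}$$
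Indeed, terms with a repeated index vanish, because the primitives vanish on the diagonal and belong to different intervals. The remaining terms are bounded by orthogonality.

*Step 4: conclusion.* Take $L=\lceil\frac14\log_2(nr^{2s})\rceil$ and $\epsilon^2=(11\cdot3^kk!)^{-1}$. By (5.3)–(5.5), the minimax risk is at least a constant depending on $k$ times
$$n^{-1/4}r^{-s/2}(1+\log n)^{s-1}.$$
The choices $s=1$ and $s=m$ together give the second term of $\rho_k$.

For the term $1/n$, use $k$ equal intervals and $g=\bigotimes_{i\le k}\sqrt k\,\mathbf 1_{J_i}$. Then $\mathbb E(\xi S^w_1)=k^{-k/2}$ and $\mathcal I\le1$, and we take $\epsilon^2=(11\cdot3^kn)^{-1}$.

If $r<k$, take $s=m$, $L=0$ and $\epsilon=3^{-k/2}$, and use $\Gamma\preceq\mathsf T^*\mathsf T$ in all variables. The primitive of $g$ can be nonzero only at $k$ distinct times: two inside each of $J_1,\dots,J_m$ and, for odd $k$, one to the right of $J_m$. Thus $\mathcal I=0$. The data have the same law in both models, while the targets differ by at least $k^{-Ck}$. ∎

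**Proof of Theorem 2(b).** The upper bound is Theorem 1. For the lower bound it suffices to take $d=1$.

Write Brownian motion as $\sum_j\lambda_j^{1/2}\zeta_je_j$, with independent standard Gaussian $\zeta_j$, $e_j(t)=\sqrt2\sin((j-\frac12)\pi t)$ and $\lambda_j=((j-\frac12)\pi)^{-2}$. The first model is this process with $N(0,1)$ errors.

Put $N=\lceil(nr^2)^{1/4}\rceil$ and $\epsilon=\frac12N^{-1/2}$. In the second model, multiply $\lambda_j$ by $1+\epsilon$ for $j>N$, and give the Gaussian errors variance $1-\epsilon\sum_{j>N}\lambda_j\ge3/4$.

In that model, $X/\sqrt{1+\epsilon}$ differs from Brownian motion only in that $\zeta_1,\dots,\zeta_N$ have variance $1/(1+\epsilon)$. Its density satisfies $\mathbb E\mathcal D^2\le(1-\epsilon^2)^{-N/2}\le9$. By Lemma 5 the model is admissible and $[X,X]_1=1+\epsilon$.

Given the times, one curve's observations have covariance matrices $\Sigma_0,\Sigma_1\succeq\frac34\mathrm{Id}$ in the two models. Their difference $D$ has entries
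$$D_{aa'}=\epsilon\sum_{j>N}\lambda_je_j(T_a)e_j(T_{a'})\quad(a\ne a'),\qquad D_{aa}=-\epsilon\sum_{j>N}\lambda_j\cos((2j-1)\pi T_a).$$
The conditional divergence is at most $\frac12\operatorname{tr}(\Sigma_0^{-1}D\Sigma_1^{-1}D)\le|D|^2$. By orthogonality,
$$\mathbb E|D|^2\le r^2\epsilon^2\sum_{j>N}\lambda_j^2\le r^2N^{-4}\le1/n.$$
The risk is therefore at least a constant times $\epsilon^2\asymp(nr^2)^{-1/4}$.

For the term $1/n$, let $\sigma$ be constant in time, independent of $W$, and valued in $\{1,2\}$. Compare $\mathbb P(\sigma=2)=\frac12$ with $\mathbb P(\sigma=2)=\frac12+\frac14n^{-1/2}$. ∎

**Proof of Theorem 3.** For the lower bound, apply the constructions of Theorem 2(a) at levels $2$ and $r+1$. By Lemma 5 they satisfy C(2) with a constant independent of the level.

For the upper bound, we first control the tail of $\Phi$. Let $\mathbf S$ be the signature of $\lambda X$, $\lambda>0$, at levels $0,\dots,j$. In the truncated tensor algebra,
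$$d\mathbf S=\lambda\mathbf S\otimes dX+\tfrac12\lambda^2\mathbf S\otimes\sigma\sigma^\top dt.$$
The drift of $|\mathbf S|^2$ is at most $(2\lambda|b|+2\lambda^2K^2)|\mathbf S|^2$. Hence
$$|\mathbf S_t|^2\exp\Big(-2\lambda\int_0^t|b|-2\lambda^2K^2t\Big)$$
is a nonnegative supermartingale starting at one. Under C(2), $\int_0^1|b|$ is sub-Gaussian, so Cauchy–Schwarz gives $\lambda^j|\Phi_j|\le\mathbb E|\mathbf S_1|\le Ce^{C\lambda^2}$. Taking $\lambda=\sqrt j$ yields $|\Phi_j|^2\le C^jj^{-j}$.

Estimate levels $1,\dots,k$ as in Theorem 1, and the rest by zero. Condition C(2) implies C(1) with constant $2kK$. Using Lemma 1, the total risk is at most
$$k^{Ck}(1+\log n)^kn^{-1/4}+Ck^{-k/2}.$$
Choose $k=\min\{r,\lfloor c_0\log n/\log\log n\rfloor\}$ with $c_0$ small. For large $n$, the first term is at most $n^{-1/8}$ and the second is at most $C(r^{-r/2}+n^{-c})$. For bounded $n$ the zero estimator suffices. ∎

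### 5.2 Scope of the Conditions

Polynomial functionals are invariant under deterministic time changes. A known design density that is bounded below can therefore be transformed to the uniform one. Unknown design densities and jumps are not treated here.

Theorem 2 concerns the worst case over Itô processes and the whole tensor $\Phi_k$. Particular coordinates, or smoother models, may admit faster rates. Theorem 3 identifies the order of the sampling threshold for the entire expected signature, but not the best exponent of $n$.
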